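# Feature Noise and the Limits of Scalable Adversarial Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Roussillon and Loiseau showed that equilibrium classifiers against $m$ types of strategic attackers can be described by $m$ parameters, and learned with guarantees independent of the number $k$ of features. Their defender observes the features exactly. We determine how far these guarantees extend when each feature is observed through an independent copy of a known finite channel, for bounded payoffs and fixed $m$.

In the worst case over payoffs and legitimate traffic, the guarantees survive if and only if any two rows of the channel are equal or have disjoint supports. For every other channel, with Shannon capacity $C$, the description length, the training set and the online horizon (under i.i.d. arrivals) all have a sharp threshold at $e^{kC+o(k)}$. At smaller exponential rates, there are games in which the optimal classifier for the noisy data is almost perfect, yet no learner does noticeably better than never raising an alarm. For fixed payoffs on a fixed set of features, we give the exact limiting excess loss as irrelevant features are added. Under bit-flip noise, with one attacker who profits on a set $A$ and equal stakes for the two kinds of error, this limit is positive unless $A$ depends on at most one feature.

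## 1 Introduction

A spam or fraud filter faces attackers who choose their data in response to the filter. When every classifier on $k$ features is allowed, one expects to need exponentially many examples to learn a good one.

Roussillon and Loiseau [1], building on [2], showed that strategic behavior removes this obstacle. In their game, once the defender has decided what gain $G_i$ to concede to each attacker type $i$, a single classifier $\pi_G$ is cheapest for every distribution of legitimate traffic. Only $G\in\mathbb R^m$ remains to be learned. This yields a short description of the equilibrium, a training method and an online algorithm, with guarantees that do not depend on $k$.

The argument requires that the defender see exactly the vector that was sent. In applications, measurements are imprecise, fields are missing, and records may be randomized for privacy. Such noise affects attacks and legitimate traffic alike. We therefore ask: *Which kinds of noise preserve scalability?* *When it is lost, how much data does the defender need?*

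We work with finite alphabets, independent noise on each feature, and a fixed number of types. Losses are normalized so that never raising an alarm costs at most $1$. Excess loss is always measured against the best classifier *for the noisy observations*. Each result below holds for three resources: bits of description, training examples, and rounds of online play with i.i.d. arrivals.

1. We prove a dichotomy for worst-case payoffs. If any two rows of the channel are equal or have disjoint supports, dimension-free guarantees persist (Proposition 1). For every other channel, the minimax excess loss with $e^{kR}$ units of the resource tends to $1$ when $R$ is below the capacity, and to $0$ when $R$ is above it (Theorem 1).

2. We find the shape of the transition for channels with a unique capacity-achieving input and dispersion $V>0$. With $\exp(kC+u\sqrt{kV})$ units, the minimax excess loss tends to the Gaussian tail $1-\Phi(u)$ (Theorem 1).

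3. We locate the amount of bit-flip noise that can be tolerated. If the flip probability $\delta$ is $o(1/k)$, the classifiers of [1] remain nearly optimal. If $1/k\ll\delta\ll1$, then $2^{k-o(k)}$ units are necessary in the worst case (Theorem 2).

4. We treat every fixed game. When irrelevant features are added and the resource grows at a rate below capacity, the minimax excess loss converges to a constant that we call the *envelope gap* (Theorem 3). For single-type games given by an attack set, with equal stakes and bit-flip noise, the gap is zero exactly when the set depends on at most one feature (Theorem 4).

For bit flips, the worst-case sample size is thus independent of $k$ at $\delta=0$, and equal to $2^{k(1-H_2(\delta))+o(k)}$ for fixed $0<\delta<1/2$, where $H_2$ is the binary entropy. The exponent increases as the noise gets weaker. These results do not contradict [1], whose model is the case $\delta=0$.

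### 1.1 Related work

**Games of classification:** The closest works are [1, 2], which assume exact observation. Yasodharan and Loiseau [3] let the attacker choose a distribution and study equilibrium error exponents. In strategic classification, Hardt et al. [4] and Zhang and Conitzer [5] give other settings where incentives make very rich classes learnable. Braverman and Garg [6] study agents who control a signal that is then observed with noise. They show in one dimension that noise can improve accuracy and fairness, and do not study learning. We know of no earlier sample complexity bound for the game of [1] with noisy features.

**Lower bounds in robust learning:** Adversarial perturbations can change the VC dimension [7] and increase sample complexity [8], even exponentially [9]. Those adversaries perturb a given example, whereas ours chooses any vector. Like [9] and the classical no-free-lunch argument, we hide independent random information in many cells. That alone gives nothing in our game, since without noise the defender has no use for this information.

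**Testing and information theory:** Our envelope is a version of the envelope power function of hypothesis testing [10], and the example in Remark 1 is a mixture argument of the kind found in [11]. Our upper bound adapts channel resolvability [12, 13, 14], with a minimax choice of reference distribution as in [15]. Hiding information in noisy parities goes back to Wyner [16]. Capacity also marks a transition in learning Gaussian mixtures, there in the number of components [17]. Hardness of learning the legitimate distribution does not imply our lower bounds: for the identity channel that task needs exponentially many examples, while classification is easy.

## 2 Model

We add an observation channel to the game of [1], define the three measures of scalability, and introduce two tools.

### 2.1 Setting and notation

Let $w(y|x)$ be a channel between finite alphabets $\mathcal X$ and $\mathcal Y$. A user sends $v\in\mathcal V=\mathcal X^k$, and the defender observes $y\in\mathcal Y^k$ with probability $W(y|v)=\prod_jw(y_j|v_j)$. We write $W$ for the product channel of any length. A *detection function* $\pi:\mathcal Y^k\to[0,1]$ gives the probability of an alarm, so $v$ is flagged with probability
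$$W\pi(v)=\sum_yW(y|v)\pi(y).$$

An arrival is an attack with probability $p_a\in(0,1)$, and an attacker has type $i\in\{1,\dots,m\}$ with probability $p_i$. By sending $v$, type $i$ gains $U_i^u(v)$ if undetected and $-U_i^d(v)$ if detected. The defender loses the same amount. Legitimate vectors have law $P_0$, and flagging one costs $C_{\rm fa}(v)$. We put
$$a_i=p_aU_i^u,\qquad b_i=-p_aU_i^d,\qquad c=(1-p_a)C_{\rm fa},$$
and assume $0\le b_i\le a_i\le1$ and $0\le c\le1$. Any payoffs with $U_i^u+U_i^d\ge0$ and $C_{\rm fa}\ge0$ take this form after a shift and a rescaling. Throughout, $m$ and $p_a$ are fixed, and $B=1/\min(p_a,1-p_a)$.

The *game* $\mathcal G$ consists of the channel and the payoffs, and is known. The *environment* $\theta=(P_0,p)$ is unknown. The best-response gain of type $i$ (scaled by $p_a$) and the defender's loss are
$$g_i(\pi)=\max_v\big[a_i(v)-(a_i(v)-b_i(v))W\pi(v)\big],$$
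$$L_\theta(\pi)=\sum_ip_ig_i(\pi)+\sum_vP_0(v)c(v)W\pi(v).$$
Each $g_i$ is convex with values in $[0,1]$. As in [1], the game is strategically zero-sum, so the defender's equilibrium strategies are the minimizers of $L_\theta$. Let $L_\theta^*$ be the minimum, and let $\Delta_\theta(\pi)=L_\theta(\pi)-L^*_\theta$ be the *excess loss*.

Arrivals are i.i.d. The *record* of an attack is its type. The record of a legitimate arrival $v$ is its observation $y$ together with $C_{\rm fa}(v)$. In online play, the defender chooses $\pi_t$ from the earlier records. The loss function of round $t$ is $\ell_t(\pi)=g_i(\pi)/p_a$ for an attack of type $i$, and $\ell_t(\pi)=C_{\rm fa}(v_t)W\pi(v_t)$ for a legitimate vector $v_t$.

**Definition 1 (Measures of scalability).** For an integer $N\ge1$, let
$$\begin{aligned}
\mathrm{Desc}_{\mathcal G}(N)&=\inf_{|\mathcal F|\le2^N}\ \sup_\theta\ \min_{\pi\in\mathcal F}\Delta_\theta(\pi),\\
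\mathrm{Train}_{\mathcal G}(N)&=\inf_{\hat\pi}\ \sup_\theta\ \mathbb E\,\Delta_\theta(\hat\pi),\\
\mathrm{Reg}_{\mathcal G}(N)&=\inf_{(\pi_t)}\ \sup_\theta\ \frac1N\,\mathbb E\Big[\sum_{t=1}^N\ell_t(\pi_t)-\min_\pi\sum_{t=1}^N\ell_t(\pi)\Big].
\end{aligned}$$
The infima range over families of detection functions, randomized learners given $N$ records, and randomized online algorithms, respectively.

We write $\mathcal E_{\mathcal G}(N)$ for any one of these quantities, and **every statement about $\mathcal E$ holds for all three**. Let $\mathcal E_k(N)$ be the supremum of $\mathcal E_{\mathcal G}(N)$ over payoffs, for channel $w$ and $k$ features. Choosing $\pi\equiv0$ shows that $\mathcal E_k(N)\le1$.

**Definition 2 (Clean and noisy channels).** The channel $w$ is *clean* if any two rows $w(\cdot|x)$, $w(\cdot|x')$ are equal or have disjoint supports. Otherwise it is *noisy*.

A clean channel may merge input symbols and add irrelevant randomness. Examples of noisy channels are the erasure channel with erasure probability in $(0,1)$, and the channel $\mathrm{BSC}(\delta)$ that flips a bit with probability $\delta\in(0,1/2)$.

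Our examples are *set games* $\mathcal H_A$, where $A\subseteq\mathcal X^d$. They have one type, with $a=\mathbb 1_A$, $b=0$ and $c=1$. When $m$ types are required, we use $m$ copies of this type.

### 2.2 Preliminary: covers and the envelope

A family $\mathcal F$ is an *$\varepsilon$-cover* if, for every $\theta$, it contains some $\pi$ with $\Delta_\theta(\pi)\le\varepsilon$. All our upper bounds use the following standard reduction, proved in Appendix A.1.

**Lemma 1.** *We have $\mathrm{Train}_{\mathcal G}(N)\le\mathrm{Reg}_{\mathcal G}(N)$. If $\mathcal G$ has an $\varepsilon$-cover of size at most $2^h$, where $h\ge1$, then $\mathcal E_{\mathcal G}(N)\le\varepsilon+2B\sqrt{h/N}$.*

For $G\in[0,1]^m$, let $\Pi(G)=\{\pi:g_i(\pi)\le G_i\text{ for all }i\}$. This set is a polytope, and we call $G$ *feasible* if it is nonempty.

**Definition 3 (Envelope gap).** For feasible $G$, let $e_G(v)=\min_{\pi\in\Pi(G)}W\pi(v)$. Define
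$$L^{\rm env}_\theta=\min_{G\text{ feasible}}\Big[\sum_ip_iG_i+\sum_vP_0(v)c(v)e_G(v)\Big],\qquad\Gamma(\mathcal G)=\sup_\theta\big(L_\theta^*-L_\theta^{\rm env}\big).$$

The minimum is attained, since it is a bounded linear program. The quantity $L^{\rm env}_\theta$ is the loss of a defender who may use a different member of $\Pi(G)$ for each legitimate vector, so $\Gamma\ge0$. For the identity channel, $e_G$ is the function $\pi_G$ of [1], and their equilibrium characterization says that $\Gamma=0$. Their argument extends to clean channels (Appendix A.2).

**Proposition 1.** *If $w$ is clean, then $\Gamma(\mathcal G)=0$ for every game, and for all $k$ and $N$,*
$$\mathcal E_k(N)\le r_m(N):=\frac1N+2B\sqrt{\frac{m\log_2(N+1)}N}.$$

### 2.3 Model discussion

The same known channel acts on both classes, so an attacker can imitate any legitimate user exactly. With a fixed rule for breaking ties, the defender can simulate an attack from its type. This is why attack records contain nothing else.

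Our lower bounds hold even if $p$ is known and past legitimate vectors are revealed without noise. The online lower bounds also apply to arbitrary arrival sequences, since i.i.d. arrivals are a special case. They do not rely on degenerate payoffs either. Replacing $a$ by $\max(a,\eta)$ in a set game changes every $L_\theta(\pi)$ by at most $\eta$, and bounds $U^u+U^d$ away from zero, as the regret bound of [1] requires.

Our upper bounds use only noisy records. They concern information, and we make no claim about running time.

## 3 Limits of scalability under noise

We first bound $\mathcal E$ from both sides in terms of channel codes, and then show that the bounds meet.

### 3.1 Two bounds from channel coding

A code with $M$ messages consists of words $z_1,\dots,z_M\in\mathcal X^k$ and a decoder $D:\mathcal Y^k\to\{1,\dots,M\}$. Let $S_k(M)$ be the largest probability of correctly decoding a uniformly random message. For a game $\mathcal H$ on $d<k$ features, let $\mathcal H^{(k)}$ be the game obtained by appending $k-d$ features that do not enter the payoffs. We call these features the *context*.

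**Proposition 2.** *For every game $\mathcal H$ on $d<k$ features and all integers $M,N\ge1$,*
$$\mathcal E_{\mathcal H^{(k)}}(N)\ge\Gamma(\mathcal H)-\big(1-S_{k-d}(M)\big)-\sqrt{N/M}.$$

The proof is in Appendix A.3. Legitimate traffic comes from $M$ users. Each has a codeword as context and a fixed random habit in the first $d$ features. A defender who knows the habits decodes the user and applies the member of $\Pi(G)$ best suited to that user. Attackers gain nothing by forging a context, because every test used lies in $\Pi(G)$. A defender who has seen few of the users does hardly better than with one test for all.

**Proposition 3.** *For all integers $M,n\ge1$, every game on $k$ features has an $\varepsilon$-cover of size at most $(m|\mathcal X|^k)^n$, where*
$$\varepsilon=S_k(M)+2(M/n)^{1/3}+m/n.$$

The proof is in Appendix A.4. It discards the part of the channel that could distinguish $M$ users and approximates the rest by sampling. The discarded part is paid for only once, which gives the coefficient $1$ in front of $S_k(M)$ that is needed to match Proposition 2.

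### 3.2 Worst-case payoffs

The two bounds meet when $\Gamma$ is close to $1$. Every noisy channel admits such a game.

**Proposition 4.** *Suppose that two rows of $w$ have total variation distance $\tau\in(0,1)$. Let $\eta\in(0,1)$, $K=\lceil132/(\tau^2\eta)\rceil$ and $d=K^2\lceil K/(1-\tau)\rceil$. There are a set game $\mathcal H_A$ on $d$ features and an environment $\theta$ with*
$$L^*_\theta\ge1-\eta\qquad\text{and}\qquad L_\theta^{\rm env}\le2\eta.$$
*In particular, $\Gamma(\mathcal H_A)\ge1-3\eta$.*

The proof is in Appendix A.5. The set $A$ is defined by parity checks on long blocks. Noise hides the parities, so a random attack looks like a random legitimate vector. Yet a typical legitimate vector is far from all of $A$ in Hamming distance, and distance from a *known* vector can be estimated through the noise.

Let $C$ be the capacity of $w$ in nats, which is positive for noisy $w$. A sequence $N_k$ is *below capacity* if $\limsup k^{-1}\ln N_k<C$, and *above capacity* if $\liminf k^{-1}\ln N_k>C$. Let $\Phi$ be the standard normal distribution function. The dispersion $V$ is defined in Appendix B.

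**Theorem 1.** *Let $w$ be a fixed noisy channel, and let $k\to\infty$.*

1. *If $N_k$ is below capacity, then $\mathcal E_k(N_k)\to1$.*
2. *If $N_k$ is above capacity, then $\mathcal E_k(N_k)\to0$.*
3. *Suppose that $w$ has a unique capacity-achieving input distribution and $V>0$. If $\ln N_k=kC+u\sqrt{kV}+o(\sqrt k)$ for a fixed $u\in\mathbb R$, then*
$$\mathcal E_k(N_k)\to1-\Phi(u).$$

The proof is in Appendix A.6. With Proposition 1, the theorem shows that $\sup_k\mathcal E_k(N)\to0$ as $N\to\infty$ if and only if $w$ is clean. Part 3 applies to $\mathrm{BSC}(\delta)$, for which $C=(1-H_2(\delta))\ln2$ and $V=\delta(1-\delta)\ln^2\frac{1-\delta}\delta$.

The statement for $\mathrm{Desc}$ shows that a better parametrization cannot restore scalability. Even a defender who knows $P_0$ needs, in the worst case, $e^{kC-o(k)}$ bits to write down a nearly optimal classifier.

### 3.3 Vanishing noise

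The explicit value of $d$ in Proposition 4 lets the noise decrease with $k$.

**Theorem 2.** *Let the channel for $k$ features be $\mathrm{BSC}(\delta_k)$.*

1. *For all $k$ and $N$, we have $\mathcal E_k(N)\le4k\delta_k+r_m(N)$.*
2. *If $\delta_k\to0$, $k\delta_k\to\infty$, and $N_k\le2^{\rho k}$ for a fixed $\rho<1$, then $\mathcal E_k(N_k)\to1$.*

The proof is in Appendix A.7. The deciding quantity is $k\delta_k$, the expected number of corrupted features in one observation.

## 4 Fixed payoffs

Theorem 1 selects payoffs that are hard for the channel. We now fix the payoffs and show that the envelope gap is exactly the loss that cannot be avoided below capacity.

**Theorem 3.** *Let $w$ be a fixed noisy channel and $\mathcal H$ a fixed game on $d$ features. For all $k>d$ and all $N$,*
$$\mathcal E_{\mathcal H^{(k)}}(N)\le\Gamma(\mathcal H)+\frac1N+2B\sqrt{\frac{|\mathcal Y|^d\log_2(N+1)}N}.$$
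*Moreover, if $N_k\to\infty$, then*
$$\lim_{k\to\infty}\mathcal E_{\mathcal H^{(k)}}(N_k)=\begin{cases}\Gamma(\mathcal H)&\text{if $N_k$ is below capacity,}\\0&\text{if $N_k$ is above capacity.}\end{cases}$$

The proof is in Appendix A.8. The learning curve comes close to $\Gamma(\mathcal H)$ after a number of examples independent of $k$, and stays there until the capacity threshold. Thus the identity $L^*_\theta=L^{\rm env}_\theta$, which underlies the method of [1], is also necessary: if it fails for some $\theta$, no method has vanishing excess loss uniformly in $k$.

Under bit flips we can list all the set games that satisfy this identity.

**Theorem 4.** *Let $w=\mathrm{BSC}(\delta)$ with $0<\delta<1/2$, and let $A\subseteq\{0,1\}^d$. Then $\Gamma(\mathcal H_A)=0$ if and only if $\mathbb 1_A$ depends on at most one coordinate.*

The proof is in Appendix A.9. If the gap is zero, one classifier must attain the envelope at all points. Linear programming duality then forces $A$ to be a subcube, and a subcube that fixes two or more coordinates has gap at least $\delta(1-2\delta)$.

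As an illustration, suppose that an attack pays only when two particular features are both $1$, and take $\delta=0.1$. The capacity is about $0.531$ bits. With $2^{0.53k}$ examples, every learner still has worst-case excess loss at least $0.08-o(1)$.

**Remark 1.** For fixed $\mathrm{BSC}(\delta)$, the conjunctions $A=\{1^d\}$ have $\Gamma(\mathcal H_A)\to1$ as $d\to\infty$ (Appendix A.10). They can replace the game of Proposition 4 in the proof of Theorem 1. For bit flips, that theorem therefore holds even when attacker gains are required to be monotone in the features.

## 5 Concluding remarks

For independent noise on finite alphabets and worst-case bounded payoffs, the scalability found in [1] extends exactly to clean channels. For all other channels, the data and memory required are governed by the number of legitimate users that the features can tell apart. For a fixed game with many irrelevant features, the price of having less is the envelope gap.

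Our hard distributions assign independent habits to exponentially many users. It remains open which structural assumptions on $P_0$ restore polynomial sample size. We have also not determined the limiting excess loss when $k\delta_k$ tends to a positive constant.

# Appendix

## A Omitted proofs

### A.1 Proof of Lemma 1

Since $\pi_t$ is independent of arrival $t$, we have $\mathbb E\,\ell_t(\pi_t)=\mathbb E\,L_\theta(\pi_t)$. Also $\mathbb E\min_\pi\sum_t\ell_t(\pi)\le NL_\theta^*$. Running an online algorithm on the records and returning $\pi_t$ for a uniformly random $t$ therefore proves $\mathrm{Train}\le\mathrm{Reg}$.

Let $\mathcal F$ be the cover. The bound on $\mathrm{Desc}$ is immediate if $h\le N$, and it exceeds $1$ otherwise. It remains to bound $\mathrm{Reg}$.

*Step 1: Competing with $\mathcal F$.* Let $\hat\ell_t(\pi)=C_{\rm fa}(v_t)\pi(y_t)$ in a legitimate round, and $\hat\ell_t=\ell_t$ in an attack round. These functions are convex, take values in $[0,B]$, and are determined by the records. Apply Fact 1 of Appendix B to them. Condition on the whole sequence of arrivals and average over the noise. As $\pi_t$ does not depend on the noise of round $t$, we obtain
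$$\mathbb E\sum_t\ell_t(\pi_t)\le\mathbb E\min_{\pi\in\mathcal F}\sum_t\ell_t(\pi)+B\sqrt{Nh}.$$

*Step 2: Competing with all $\pi$.* Let $\hat p_a$ be the fraction of attacks among the arrivals. Let $\hat\theta$ consist of the empirical laws of the legitimate vectors and of the types, chosen arbitrarily if a class is absent. For every $\pi$,
$$\Big|\frac1N\sum_t\ell_t(\pi)-L_{\hat\theta}(\pi)\Big|\le B|\hat p_a-p_a|.$$
Apply the cover property to $\hat\theta$. The best average loss in $\mathcal F$ exceeds the best average loss overall by at most $\varepsilon+2B|\hat p_a-p_a|$, whose expectation is at most $\varepsilon+B/\sqrt N$. Adding the two steps proves the lemma. ∎

### A.2 Proof of Proposition 1

A product of clean channels is clean. Group the vectors of $\mathcal V$ into classes with equal rows of $W$. Every possible observation determines its class, so the functions $W\pi$ are exactly the $[0,1]$-valued functions that are constant on classes.

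The constraints defining $\Pi(G)$ are lower bounds on individual values $W\pi(v)$. For feasible $G$, the pointwise minimum $e_G$ therefore satisfies them, and it is constant on classes. Hence some $\pi_G\in\Pi(G)$ has $W\pi_G=e_G$, and $\Gamma=0$.

Let $\pi^*$ be optimal for $\theta$, and round each $g_i(\pi^*)$ up to a multiple $G_i$ of $1/N$. Then $\pi^*\in\Pi(G)$, so $W\pi_G\le W\pi^*$ and $\Delta_\theta(\pi_G)\le1/N$. This gives a $1/N$-cover of size at most $(N+1)^m$, and Lemma 1 applies. ∎

### A.3 Proof of Proposition 2

Write vectors as $(x,z)\in\mathcal X^d\times\mathcal X^{k-d}$ and observations as $(y,y')$. For a detection function $\pi$ of $\mathcal H^{(k)}$ and a context $z$, define a detection function of $\mathcal H$ by $\pi^z(y)=\sum_{y'}W(y'|z)\pi(y,y')$. Then
$$W\pi(x,z)=W\pi^z(x),\qquad g_i(\pi)=\max_zg_i(\pi^z).\tag{1}$$

Fix an environment $\theta_0=(\mu,p)$ of $\mathcal H$ and a code $(z_1,\dots,z_M,D)$ attaining $S_{k-d}(M)$. Draw $X_1,\dots,X_M$ independently from $\mu$. Let $\theta=(P_0,p)$ be the random environment in which $P_0$ is the law of $(X_J,z_J)$ for a uniform index $J$.

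*Step 1: The optimal loss.* Let $G$ attain $L^{\rm env}_{\theta_0}$. For each $x$, choose $\phi_x\in\Pi(G)$ with $W\phi_x(x)=e_G(x)$. Set
$$\pi(y,y')=\phi_{X_{D(y')}}(y).$$
For every $z$, whether or not it is a codeword, $\pi^z$ is a convex combination of the $\phi_x$. Thus $g_i(\pi)\le G_i$ by (1). If $\varepsilon_j$ is the decoding error probability of message $j$, then $W\pi(X_j,z_j)\le e_G(X_j)+\varepsilon_j$. Averaging gives
$$\mathbb E\,L^*_\theta\le L_{\theta_0}^{\rm env}+1-S_{k-d}(M).\tag{2}$$

*Step 2: The loss of an arbitrary $\pi$.* Define
$$Z_j(\pi)=\sum_x\mu(x)c(x)W\pi(x,z_j)-c(X_j)W\pi(X_j,z_j),\qquad\bar\pi=\frac1M\sum_j\pi^{z_j}.$$
By (1) and convexity, $g_i(\bar\pi)\le g_i(\pi)$. Therefore
$$L_\theta(\pi)\ge L_{\theta_0}(\bar\pi)-\frac1M\sum_jZ_j(\pi)\ge L^*_{\theta_0}-\frac1M\sum_jZ_j(\pi).\tag{3}$$

*Step 3: Limited information.* Consider a learner $\hat\pi$, and also reveal to it the pair $(J,X_J)$ behind each legitimate record. At most $\min(N,M)$ indices are revealed, and each has $Z_j(\hat\pi)\le1$. Conditionally on everything revealed and on the learner's randomness, each remaining $X_j$ has law $\mu$, so $Z_j(\hat\pi)$ has conditional mean zero. Hence
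$$\mathbb E\,\frac1M\sum_jZ_j(\hat\pi)\le\min(N/M,1)\le\sqrt{N/M}.$$

Now consider a fixed family $\mathcal F$ with $|\mathcal F|\le2^N$. For fixed $\pi$, the $Z_j(\pi)$ are independent and centered, and each ranges over an interval of length at most $1$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb E\max_{\pi\in\mathcal F}\frac1M\sum_jZ_j(\pi)\le\sqrt{\frac{\ln|\mathcal F|}{2M}}\le\sqrt{N/M}.$$

In both cases, (2) and (3) show that the excess loss, averaged over $\theta$, is at least
$$L^*_{\theta_0}-L^{\rm env}_{\theta_0}-\big(1-S_{k-d}(M)\big)-\sqrt{N/M}.$$
Taking the supremum over $\theta_0$ proves the claim for $\mathrm{Train}$ and $\mathrm{Desc}$. Lemma 1 gives it for $\mathrm{Reg}$. ∎

### A.4 Proof of Proposition 3

Put $\gamma=M^{2/3}n^{1/3}$ and $\sigma=S_k(M)+M/\gamma$.

*Step 1: A reference distribution.* For distributions $P$ on $\mathcal V$ and $Q$ on $\mathcal Y^k$, let
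$$\Psi(P,Q)=\sum_{v,y}P(v)\big(W(y|v)-\gamma Q(y)\big)_+.$$
Fix $P$ and let $Q$ be its output law. We use Shannon's random coding argument [19]. Draw $M$ codewords independently from $P$, and decode $y$ to the first codeword $v$ with $W(y|v)>\gamma Q(y)$, or arbitrarily if there is none. The transmitted codeword passes this test with probability at least $\Psi(P,Q)$. Each other codeword is independent of $y$ and passes with probability at most $1/\gamma$, by Markov's inequality. Hence $\Psi(P,Q)\le\sigma$.

The function $\Psi$ is continuous, linear in $P$ and convex in $Q$. By the minimax theorem, a single $Q_0$ satisfies $\Psi(P,Q_0)\le\sigma$ for all $P$. Consequently, every row of
$$\widetilde W(y|v)=\min\{W(y|v),\gamma Q_0(y)\}$$
has mass at least $1-\sigma$.

*Step 2: The family.* Define
$$\nu_\theta(y)=\sum_vP_0(v)c(v)\widetilde W(y|v),\qquad\widetilde L_\theta(\pi)=\sum_ip_ig_i(\pi)+\sum_y\nu_\theta(y)\pi(y).$$
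Step 1 gives
$$\widetilde L_\theta\le L_\theta\le\widetilde L_\theta+\sigma.\tag{4}$$
There are at most $(m|\mathcal V|)^n$ environments $\theta'=(P_0',p')$ whose probabilities are all multiples of $1/n$. Let $\mathcal F$ contain one minimizer of $\widetilde L_{\theta'}$ for each of them.

*Step 3: Approximation.* Fix $\theta$, and let $P_0'$ be the empirical law of $n$ draws from $P_0$. Each term $c(v)\widetilde W(y|v)$ lies in $[0,\gamma Q_0(y)]$. So $\nu_{\theta'}(y)$ has mean $\nu_\theta(y)$ and variance at most $\gamma Q_0(y)\nu_\theta(y)/n$. By Cauchy–Schwarz,
$$\mathbb E\|\nu_{\theta'}-\nu_\theta\|_1\le\sqrt{\gamma/n}\sum_y\sqrt{Q_0(y)\nu_\theta(y)}\le\sqrt{\gamma/n}.$$
Fix a realization that satisfies this bound, and choose $p'$ with $\|p'-p\|_1\le m/n$.

Let $\pi'\in\mathcal F$ minimize $\widetilde L_{\theta'}$, and let $\pi^*$ minimize $L_\theta$. We have $|\pi'-\pi^*|\le1$ and $|g_i(\pi')-g_i(\pi^*)|\le1$. By (4),
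$$\begin{aligned}
\Delta_\theta(\pi')&\le\sigma+\widetilde L_\theta(\pi')-\widetilde L_\theta(\pi^*)\\
&\le\sigma+\big[\widetilde L_{\theta'}(\pi')-\widetilde L_{\theta'}(\pi^*)\big]+\sqrt{\gamma/n}+m/n.
\end{aligned}$$
The bracket is nonpositive, and $M/\gamma=\sqrt{\gamma/n}=(M/n)^{1/3}$. ∎

### A.5 Proof of Proposition 4

Name the two input symbols $0$ and $1$, and their rows $w_0$ and $w_1$. Split the $d$ coordinates into $K^2$ blocks of length $r=\lceil K/(1-\tau)\rceil$. Let $A$ be the set of vectors in $\{0,1\}^d$ with even parity in every block. Let the legitimate law $\mu$ be uniform on $\{0,1\}^d$.

*Step 1: No single classifier works.* Put $\bar w=(w_0+w_1)/2$ and $\omega=(w_0-w_1)/2$, so that $\|\omega\|_1=\tau$. A uniform block has output law $\bar w^{\otimes r}$. A uniform even block has output law
$$2^{-r}\sum_{x\in\{0,1\}^r}\big(1+(-1)^{x_1+\dots+x_r}\big)\bigotimes_jw_{x_j}=\bar w^{\otimes r}+\omega^{\otimes r}.$$
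These laws have total variation distance $\tau^r/2\le e^{-K}/2$. Blocks are independent, so the outputs of $\mu$ and of the uniform law on $A$ are at distance at most $K^2e^{-K}/2\le3/K\le\eta$. The attacker can play uniformly on $A$. Hence, for every $\phi$,
$$L_\theta(\phi)\ge1-\mathbb E_{s\in A}W\phi(s)+\mathbb E_{x\sim\mu}W\phi(x)\ge1-\eta.$$

*Step 2: Estimating distances.* Choose $\mathcal Y_1\subseteq\mathcal Y$ such that $q_0=w_0(\mathcal Y_1)$ and $q_1=w_1(\mathcal Y_1)$ satisfy $q_1-q_0=\tau$. Since $q_0+(1-q_1)=1-\tau$, both $q_0(1-q_0)$ and $q_1(1-q_1)$ are at most $1-\tau$. For $x\in\{0,1\}^d$, let
$$T_x(y)=\sum_{j=1}^d\Big[x_j+(1-2x_j)\frac{\mathbb 1_{\mathcal Y_1}(y_j)-q_0}\tau\Big].$$
When $s\in\{0,1\}^d$ is sent, the mean of $T_x$ is the Hamming distance between $x$ and $s$. Its variance is at most $d(1-\tau)/\tau^2\le2K^3/\tau^2$. By Chebyshev's inequality, $T_x$ deviates from its mean by $K^2/8$ or more with probability at most $\kappa=128/(\tau^2K)\le\eta$.

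*Step 3: The envelope.* Suppose that $x$ has at least $K^2/4$ odd blocks. Its distance from every point of $A$ is then at least $K^2/4$. So $\phi_x=\mathbb 1\{T_x\ge K^2/8\}$ belongs to $\Pi(\eta)$ and satisfies $W\phi_x(x)\le\kappa$.

Under $\mu$, the number of odd blocks is binomial with parameters $K^2$ and $1/2$. It is less than $K^2/4$ with probability at most $4/K^2$, again by Chebyshev's inequality. Taking $G=\eta$ gives
$$L_\theta^{\rm env}\le\eta+\kappa+\frac4{K^2}\le\eta+\frac{132}{\tau^2K}\le2\eta.\qquad∎$$

### A.6 Proof of Theorem 1

A noisy channel has two rows at total variation distance in $(0,1)$. Fix $\eta\in(0,1)$ and take the game of Proposition 4, whose dimension $d$ does not depend on $k$. Proposition 2 with $M=kN$ gives, for $k>d$,
$$\mathcal E_k(N)\ge S_{k-d}(kN)-3\eta-k^{-1/2}.\tag{5}$$

For $N\ge k^3$, apply Proposition 3 with $M=\lfloor N/k^3\rfloor$ and $n=kM$. The cover has size at most $2^h$, where $h=n\log_2(m|\mathcal X|^k)=O(N/k)$. Lemma 1 gives
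$$\mathcal E_k(N)\le S_k\big(\lfloor N/k^3\rfloor\big)+O(k^{-1/3}),\tag{6}$$
with a constant depending only on $m$, $B$ and $|\mathcal X|$.

Changing the block length by a constant, or the number of messages by a polynomial factor, preserves each of the three hypotheses on $N_k$. We now apply Fact 2 of Appendix B and then let $\eta\to0$. Part 1 follows from (5) and $\mathcal E_k\le1$. Part 2 follows from (6), and part 3 from (5) and (6). In parts 2 and 3, $N_k\ge k^3$ for large $k$ because $C>0$. ∎

### A.7 Proof of Theorem 2

For part 1, the observation differs from the vector sent with probability at most $k\delta_k$. Thus $|W\pi(v)-\pi(v)|\le k\delta_k$, and the losses of any $\pi$ with and without noise differ by at most $2k\delta_k$. The cover built in Appendix A.2 for the identity channel is therefore a $(1/N+4k\delta_k)$-cover of the noisy game. Lemma 1 gives the bound.

For part 2, fix $\eta$ and use (5) with $\tau=1-2\delta_k$. The number $K$ stays bounded, so $d=O(1/\delta_k)=o(k)$. Choose $\delta'\in(0,1/2)$ with $1-H_2(\delta')>\rho$. For large $k$ we have $\delta_k\le\delta'$, and a decoder can simulate $\mathrm{BSC}(\delta')$ by adding noise. Randomization does not increase the optimal success probability, so $S_{k-d}(kN_k)$ is at least its value for $\mathrm{BSC}(\delta')$. That value tends to $1$ by Fact 2. Hence $\liminf\mathcal E_k(N_k)\ge1-3\eta$ for every $\eta$. ∎

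### A.8 Proof of Theorem 3

Let $\theta=(P_0,p)$ be an environment of $\mathcal H^{(k)}$. Let $\mu$ be the marginal of $P_0$ on the first $d$ features, and put $\theta_0=(\mu,p)$. For any $\pi$, set $G_i=g_i(\pi)$. By (1), each $\pi^z$ belongs to the set $\Pi(G)$ of the game $\mathcal H$, so $W\pi(x,z)\ge e_G(x)$. Hence
$$L^*_\theta\ge L^{\rm env}_{\theta_0}\ge L_{\theta_0}^*-\Gamma(\mathcal H).$$

Take a minimizer of $L_{\theta_0}$ and round its values up to multiples of $1/N$. This increases no $g_i$ and adds at most $1/N$ to the false alarm cost. Used in $\mathcal H^{(k)}$ with the context ignored, the rounded function has loss at most $L^*_{\theta_0}+1/N$. So the $(N+1)^{|\mathcal Y|^d}$ functions of this kind form a $(\Gamma(\mathcal H)+1/N)$-cover, and Lemma 1 gives the inequality.

Below capacity, the matching lower bound follows from Proposition 2 with $M=kN_k$ and from Fact 2. Above capacity, the limit is $0$ by Theorem 1. ∎

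### A.9 Proof of Theorem 4

An environment is now just a law $\mu$ on $\{0,1\}^d$. If $A$ is empty, then $L^*_\mu=0$ and $\Gamma=0$. Otherwise,
$$L_\mu(\phi)=1-\min_{s\in A}W\phi(s)+\mathbb E_\mu W\phi,\qquad\Pi(G)=\{\phi:W\phi\ge1-G\text{ on }A\}.$$

**Sufficiency.** It is enough to find, for each $G$, a member of $\Pi(G)$ that attains $e_G$ at every point. If $A$ is the whole cube, the constant $1-G$ does so.

In the remaining case we may assume $A=\{x:x_1=1\}$. Among detection functions of one bit, let $\phi_G$ minimize $W\phi(0)$ subject to $W\phi(1)\ge1-G$. Scaling it down if necessary, we may assume $W\phi_G(1)=1-G$. For any $\phi\in\Pi(G)$ and any value $z$ of the other coordinates, the function $\phi^z$ from (1) is feasible for this one-bit problem. Hence $W\phi(x_1,z)\ge W\phi_G(x_1)$ for both values of $x_1$, as required.

**Necessity.** Suppose that $\Gamma=0$ and that $A$ is neither empty nor the whole cube.

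*Step 1: One classifier attains the envelope.* Let $\mu$ be uniform, let $\phi$ minimize $L_\mu$, and put $G=1-\min_AW\phi$. Then
$$L^*_\mu=G+\mathbb E_\mu W\phi\ge G+\mathbb E_\mu e_G\ge L^{\rm env}_\mu=L_\mu^*.$$
Since $\mu$ has full support, $W\phi=e_G$ everywhere.

The matrix $W$ is invertible because $\delta\ne1/2$. Let $\psi$ solve $W\psi=\mathbb 1_{A^c}$. For any $G'\in(0,1)$ and small enough $\varepsilon>0$, the function $1-G'-\varepsilon\psi$ takes values in $[0,1]$, and its image under $W$ is $1-G'-\varepsilon\mathbb 1_{A^c}$. This shows that $L^*_\mu<1$, that $e_{G'}=1-G'$ on $A$, and that $e_{G'}<1-G'$ outside $A$.

If $G=1$, then $L_\mu(\phi)\ge1$. If $G=0$, then $\phi\equiv1$ because $W$ has positive entries, and $L_\mu(\phi)=1$. Both cases contradict $L^*_\mu<1$. So $G\in(0,1)$, and
$$W\phi=1-G\ \text{ on }A,\qquad W\phi<1-G\ \text{ outside }A.\tag{7}$$

*Step 2: $A$ is a subcube.* Fix $x\notin A$. The function $\phi$ solves the linear program $\min_{\phi'\in\Pi(G)}W\phi'(x)$. By duality, there are multipliers $\lambda_s\ge0$, $s\in A$, such that $\phi$ minimizes $W\phi'(x)-\sum_s\lambda_sW\phi'(s)$ over all detection functions $\phi'$. Put
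$$\Lambda(y)=\sum_{s\in A}\lambda_s\frac{W(y|s)}{W(y|x)}.$$
Then $\phi(y)=1$ when $\Lambda(y)>1$, and $\phi(y)=0$ when $\Lambda(y)<1$.

As $\phi\not\equiv0$, some $s^*\in A$ has $\lambda_{s^*}>0$. By (7), $W\phi(s^*)\ne W\phi(x)$. So there is a coordinate $j$ with $s_j^*\ne x_j$ on which $\phi$ depends.

Let $y$ have $y_j=x_j$, and obtain $\tilde y$ by flipping coordinate $j$. Passing from $y$ to $\tilde y$ leaves the ratio $W(y|s)/W(y|x)$ unchanged if $s_j=x_j$, and multiplies it by $((1-\delta)/\delta)^2>1$ otherwise. Thus $\Lambda(\tilde y)>\Lambda(y)$. If $\phi(y)>0$, then $\Lambda(y)\ge1$, and so $\phi(\tilde y)=1$. It follows that $\phi(\tilde y)\ge\phi(y)$ for every such pair. The inequality is strict for some pair, since $\phi$ depends on coordinate $j$.

Now take any $v$ with $v_j=x_j$, and obtain $\tilde v$ by flipping coordinate $j$. Writing $-j$ for the other coordinates, we have
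$$W\phi(\tilde v)-W\phi(v)=(1-2\delta)\sum_{y:\,y_j=x_j}W(y_{-j}|v_{-j})\big(\phi(\tilde y)-\phi(y)\big)>0.$$
By (7), $A$ is the set of maximizers of $W\phi$. Hence $A\subseteq\{v:v_j\ne x_j\}$. Every point outside $A$ is therefore excluded by a half-cube containing $A$. So $A$ is an intersection of half-cubes, that is, a subcube.

*Step 3: The subcube fixes only one coordinate.* Suppose that it fixes at least two. After relabeling, $1^d\in A$ and all points of $A$ have $x_1=x_2=1$. Let $\mu'$ be uniform on the two vectors obtained from $1^d$ by flipping the first or the second coordinate. The functions $y\mapsto y_1$ and $y\mapsto y_2$ belong to $\Pi(\delta)$, and each flags the corresponding vector with probability $\delta$. Thus $L^{\rm env}_{\mu'}\le2\delta$.

The attacker can play $1^d$. So $L^*_{\mu'}$ is at least the total mass of the pointwise minimum of the output laws of $1^d$ and of $\mu'$. These laws differ only in their factor on the first two coordinates:

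| observation | $11$ | $10$ and $01$ (each) | $00$ |
|---|---|---|---|
| input $1^d$ | $(1-\delta)^2$ | $\delta(1-\delta)$ | $\delta^2$ |
| input $\mu'$ | $\delta(1-\delta)$ | $\big((1-\delta)^2+\delta^2\big)/2$ | $\delta(1-\delta)$ |

The minimum has mass $3\delta(1-\delta)+\delta^2=3\delta-2\delta^2$. Hence $\Gamma\ge\delta(1-2\delta)>0$, a contradiction. ∎

### A.10 Proof of Remark 1

Under $\mu$, let each coordinate be $0$ independently with probability $d^{-3/4}$. For one coordinate, the $\chi^2$-divergence of the output law from $w(\cdot|1)$ is $O(d^{-3/2})$. The divergence of the full output law from $W(\cdot|1^d)$ is therefore $(1+O(d^{-3/2}))^d-1\to0$. Their total variation distance tends to $0$, so $L_\mu^*\to1$.

With probability tending to $1$, a vector $x\sim\mu$ has at least $d^{1/4}/2$ zeros. For such $x$, raise an alarm when a majority of the observed bits in these positions equal $1$. By Hoeffding's inequality, the probabilities of missing $1^d$ and of flagging $x$ are both at most $\exp(-(1/2-\delta)^2d^{1/4})$. Taking $G$ equal to this bound gives $L_\mu^{\rm env}\to0$. ∎

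## B Classical results used in the proofs

**Fact 1 (Exponential weights [18, Theorem 2.2]).** Let $\mathcal F$ be a finite subset of a convex set. Let $\hat\ell_1,\dots,\hat\ell_N$ be convex functions on that set with values in $[0,B]$, revealed one at a time. There is an algorithm that chooses $\pi_t$ in the convex hull of $\mathcal F$ before seeing $\hat\ell_t$ and guarantees
$$\sum_t\hat\ell_t(\pi_t)\le\min_{\pi\in\mathcal F}\sum_t\hat\ell_t(\pi)+B\sqrt{\tfrac N2\ln|\mathcal F|}.$$

The capacity $C$ is the maximum mutual information between the input and the output of $w$. Suppose that the maximizing input law $P^*$ is unique, with output law $Q^*$. The dispersion $V$ is then the variance of $\ln(w(y|x)/Q^*(y))$ for $x\sim P^*$ and $y\sim w(\cdot|x)$.

**Fact 2 (Channel coding).** Let $w$ be a fixed finite channel.

1. If $M_k$ is below capacity, then $S_k(M_k)\to1$ (Shannon's coding theorem; see [19]).
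2. If $M_k$ is above capacity, then $S_k(M_k)\to0$ (the strong converse [20]).
3. If $P^*$ is unique, $V>0$ and $\ln M_k=kC+u\sqrt{kV}+o(\sqrt k)$, then $S_k(M_k)\to1-\Phi(u)$ [21, 22].

Part 3 is usually stated as follows: for each $\varepsilon\in(0,1)$, the largest code with average error at most $\varepsilon$ has $\exp(kC+\sqrt{kV}\,\Phi^{-1}(\varepsilon)+O(\ln k))$ messages. The form above follows by taking $\varepsilon$ on either side of $\Phi(u)$. This uses that $S_k(M)$ is nonincreasing in $M$, which is seen by deleting the message with the largest error.
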